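\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\vv}{\mathbf{v}}
\DeclareMathOperator{\Var}{Var}

\title{The Causal Mask as Featurizer:\\ Nonlinear In-Context Learning with Linear Attention Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
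Stacked linear attention is the standard tractable model of in-context learning. It is widely held to be confined to linear regression unless an activation or a feedforward network supplies nonlinear features. We show that this depends on the mask. For unmasked networks we prove the limitation at every depth, even with sinusoidal positional encodings. With the ordinary causal mask it disappears: linear attention alone computes polynomial feature sums exactly, regresses nonlinear functions in context, and is a universal in-context learner. We then determine what each layer contributes. With arbitrary width and weights, $D$ causal layers can consistently distinguish two token densities if and only if they differ in a moment of degree at most $2D$. Consistent regression of degree-$d$ polynomials takes between $d/2$ and $d/2+2$ layers. This is exponentially more than ReLU transformers need, and exponentially above the known lower bounds from degree counting.
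\end{abstract}

\section{Introduction}

A pre-trained transformer can infer a regression function from examples in its prompt \citep{Garg}. Much of the theory of this \emph{in-context learning} (ICL) concerns linear attention, whose layers can perform gradient steps on a least squares objective \citep{VonOswald,Ahn,Zhang}. With a causal mask, linear attention is also a practical recurrent architecture \citep{Katharopoulos}.

Nonlinear tasks require nonlinear features, and a basic question is which part of the network produces them. One answer is the feedforward network (FFN) \citep{Kim,Sun,Ching}. Another is the activation inside attention \citep{Cheng,Hsu}. In particular, Hsu, Shen, Liao and Lai \citep{Hsu} build monomials of degree $d$ with $O(\log d)$ blocks of ReLU attention. From their experiments and a theorem of Sun et al.\ \citep{Sun}, they conclude that composing linear attention layers is not enough for nonlinear regression.

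We find a third source of features, the causal mask. It makes the inner sum of attention a prefix sum, and comparing nested prefix sums with products of prefix sums isolates the interaction of a token with itself. This mechanism needs no activation, no FFN and no positional encoding. It also has an exact speed limit of two polynomial degrees per layer.

Our contributions are the following.
\begin{enumerate}[topsep=2pt,itemsep=2pt]
\item A causal linear network with $\lfloor d/2\rfloor+2$ layers, $20$ heads and weights independent of the context length outputs exactly the polynomial regression predictor of \citep{Hsu} (Theorem~\ref{thm:upper}). Without the mask, no linear attention network of any size asymptotically beats an affine fit (Theorem~\ref{thm:unmasked}).
\item This depth is optimal up to two layers, for all widths and all real weights (Theorem~\ref{thm:depth}).
\item For general tokens, depth $D$ consistently detects exactly the moments of degree at most $2D$ (Theorem~\ref{thm:moments}). Causal linear attention is universal, and in a wide enough network only the readout has to be trained (Propositions~\ref{prop:universal} and~\ref{prop:generic}).
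\end{enumerate}

\subsection{Related Works}

Our starting point is \citep{Hsu}, whose regression problem and predictor we keep. Sun et al.\ \citep{Sun} prove that deep linear attention cannot outperform affine predictors. Their model removes the query from the keys, which makes the output affine in the query. This argument does not cover the architecture of \citep{Hsu}, where the query attends to itself and tokens carry positional encodings. Theorem~\ref{thm:unmasked} does. Related limitations appear in \citep{Vladymyrov,Letey}.

Earlier comparisons for linear regression found causal masking to be a disadvantage \citep{Ding}. The mask is also known to reveal positions \citep{Kazemnejad}. Theorem~\ref{thm:unmasked} shows that supplying sinusoidal positions does not reproduce the effect studied here.

The width-independent depth lower bounds that we know of for this model use the fact that $D$ layers compute a polynomial of degree at most $3^D$ \citep{CohenKarlik,Roy,Lie}. For our problem this gives only $D\ge\log_3 d$. Universality across context lengths is known for softmax transformers with FFNs \citep{Furuya}.

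The algebra in our construction is classical. It consists of the Rota--Baxter identity \citep{Baxter,Rota} and a polarized form of Newton's identities. Iterated sums and integrals have been used as sequence features \citep{Diehl,Toth} and in the analysis of gated state-space models \citep{Cirone}. Our lower bounds combine a nilpotency property of stacked attention with influences and hypercontractivity, in the spirit of \citep{MOO}.

\textbf{Notation.} $\Pi_d$ is the space of univariate polynomials of degree at most $d$, and $\vv(x)=(1,x,\dots,x^d)^T$. The Legendre polynomials $q_0,q_1,\dots$ are orthonormal for the uniform law on $[-1,1]$, so $\|q_k\|_\infty=\sqrt{2k+1}$. For functions and random variables, $\|\cdot\|$ is the $L^2$ norm. Sequences are multiplied entrywise, and $P$ is the prefix sum, $(Pa)_t=\sum_{i\le t}a_i$. Constants $c,C>0$ may change from line to line.

\section{Problem Setup}

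\subsection{In-Context Regression}

\paragraph{Data and Risk.} Draw $f\sim\D_F$ and, independently, i.i.d.\ inputs $x_1,\dots,x_n,x\sim\D_X$. The prompt $\mathbf{s}^f$ consists of the context tokens $\xi_i=(x_i,y_i)$, where $y_i=f(x_i)$, and the query token $\xi_{n+1}=(x,0)$. The risk of a network $G$ is
\[
\RR(G)=\E|G(\mathbf{s}^f)-f(x)|^2 .
\]
Its empirical version on a training set $\Gamma$ of $L$ independent labeled prompts is $\RR^\Gamma(G)$.

\subsection{Transformer Architecture}

We allow tokens $\xi_t\in\R^p$. Regression is the case $p=2$. As in \citep{Ching}, a flag $\chi_t=\mathbf{1}\{t=n+1\}$ marks the query.

\begin{defn}[Causal Linear Networks]\label{def:causal}
Embed token $t$ as $\h^0_t=(\xi_t,1,\chi_t,0,\dots,0)\in\R^{d_{\rm embed}}$. For $\ell=1,\dots,D$, set
\begin{equation}\label{eq:layer}
\h^\ell_t=\h^{\ell-1}_t+\frac1{\rho_\ell}\sum_{j=1}^{m_G}V^\ell_j\,S^\ell_t\,Q^\ell_j\,\h^{\ell-1}_t,
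\qquad
S^\ell_t=\sum_{i\le t}\h^{\ell-1}_i(\h^{\ell-1}_i)^T,
\end{equation}
where $V_j^\ell,Q_j^\ell$ are square weight matrices and each normalization $\rho_\ell$ is either $1$ or $n$. The output is a linear readout $\mathbf{c}^T\h^D_{n+1}$. The class $\CC_D$ consists of all such networks of depth $D$, with any embedding dimension, any number of heads $m_G$ and any real weights.
\end{defn}

\begin{defn}[Unmasked Linear Networks]
The class $\mathcal U$ is defined in the same way, except that the depth is arbitrary, $S_t^\ell$ sums over all $i\le n+1$, and $\h_t^0$ also contains the encoding $\mathcal I_t=(\cos\theta t,\sin\theta t)$ with $\theta=\pi/(2n+2)$.
\end{defn}

Thus $\mathcal U$ contains the attention-only linear models of \citep{Hsu}. In all our lower bounds the network may depend on $n$.

\section{In-Context Polynomial Regression without Activations}\label{sec:construction}

\subsection{Features from Prefix Sums}

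Arrange the hidden states as columns of a matrix, and call any linear combination of its rows a \emph{channel}. For channels $a,b_j,c_j$, a single head with rank-one $V$ and $\rho=1$ can write
\begin{equation}\label{eq:head}
\sum_j c_j\,P(a\,b_j)
\end{equation}
into an empty row. Here $V$ selects $a$ and the target row, and $Q$ pairs $b_j$ with $c_j$.

Only two channels are multiplied inside $P$, so the first layer sees only quadratic functions of a token. Higher degrees come from the Rota--Baxter identity
\[
P(uv)=P(u\,Pv)+P(v\,Pu)-(Pu)(Pv),
\]
which holds because the regions $i\le j$ and $j\le i$ overlap exactly on the diagonal. For example, let the first layer write $a=P(x\cdot x)$ and $b=x\,P(x\cdot x)$. The second layer can then write
\[
2P(x\,b)-a\,P(x\cdot x)=P(x^4).
\]
Without the mask, the same weights return $(\sum_ix_i^2)^2$, which carries no new information. The next lemma iterates this idea.

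\begin{lemma}[Featurization Lemma]\label{lem:feature}
Let $u,v$ be polynomials of degree at most $2$ in the token. Put $H_0=1$, $T_{-1}=0$ and
\[
H_k=P(uH_{k-1}),\qquad T_k=P(uT_{k-1}+vH_k),\qquad N_k=P(vu^k).
\]
There is a causal network, with weights independent of $n$, whose $k$-th layer writes $eH_k$, $eT_{k-1}$ and $eN_{k-1}$, where $e$ ranges over the constant $1$ and the token coordinates. Consequently, for every polynomial $\varphi$ of degree at most $2D$, the sequence $P(\varphi)$ is a channel of a depth-$D$ network with weights independent of $n$.
\end{lemma}

\begin{proof}
At position $t$, form the power series $H(t)=\sum_k(H_k)_tz^k$ and $T(t)=\sum_k(T_k)_tz^k$, with $H(0)=1$ and $T(0)=0$. The recursions say that
\[
(1-zu_t)H(t)=H(t-1),\qquad(1-zu_t)T(t)=T(t-1)+v_tH(t).
\]
Dividing the second equation by the first and telescoping gives $T(t)/H(t)=\sum_{i\le t}v_i/(1-zu_i)$. Hence $T_k=\sum_{j\le k}N_jH_{k-j}$, which rearranges to
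\begin{equation}\label{eq:newton}
eN_k=e\,P(uT_{k-1}+vH_k)-\sum_{j<k}(eN_j)\,P(uH_{k-j-1}).
\end{equation}
If all the multiples $eA$ of a sequence $A$ are channels, then $uA$ and $vA$ are sums of products of two channels. So \eqref{eq:newton} and the recursions for $eH_{k+1}$ and $eT_k$ are sums of terms \eqref{eq:head} that use only the first $k$ layers. This proves the first claim by induction.

Taking $v=u$ gives $P(u^D)$ at depth $D$. A monomial of degree at most $2D$ is a product of $D$ polynomials of degree at most $2$. By polarization it is a linear combination of such powers $u^D$, and we run the corresponding networks on separate rows.
\end{proof}

\subsection{Realizing the Regression Predictor}\label{sec:realize}

Let $\Sigma=\E[\vv(x)\vv(x)^T]$. We implement the predictor
\begin{equation}\label{eq:predictor}
\tilde G(\mathbf{s}^f)=\Big(\frac1n\sum_{i=1}^ny_i\vv(x_i)^T\Big)\Sigma^{-1}\vv(x)
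\end{equation}
of \citep{Hsu} in three parts. Put $D_0=\lfloor d/2\rfloor+1$.

\paragraph{Context Features.} Apply Lemma~\ref{lem:feature} with $u=x^2$ and with both $v=y$ and $v=xy$. Only the multipliers $e\in\{1,x\}$ are needed, since the channel $a$ in \eqref{eq:head} can be $x$ or $y$. Each layer writes two rows $eH$ with one head each, and eight rows $eT$, $eN$ with at most two heads each. After $D_0$ layers we have $P(yx^j)$ for all $j\le d$. The query has label $0$, so the last entry of this channel is $\sum_{i\le n}y_ix_i^j$.

\paragraph{Query Features.} In parallel, two more heads in layer $k$ write
\[
\chi x^{2k-1}=P(x\cdot\chi x^{2k-2}),\qquad \chi x^{2k}=x\,P(x\cdot\chi x^{2k-2}).
\]

\paragraph{Prediction.} A last layer with one head and $\rho=n$ writes $\frac1n\sum_{j,k}(\Sigma^{-1})_{jk}P(yx^j)\,P(1\cdot\chi x^k)$. At the query this equals \eqref{eq:predictor}.

\medskip
The network has at most $20$ heads per layer and $4+12D_0+1\le6d+17$ rows. Apart from the entries of $\Sigma^{-1}$, all weights lie in $\{0,\pm1\}$.

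\section{Generalization Error and Necessary Depth}\label{sec:main}

\subsection{Upper and Lower Bounds}

\begin{assumption}\label{ass}
$\D_X$ has bounded support and $\Sigma$ is invertible. Almost every $f\sim\D_F$ satisfies $|f|\le R_F$ and lies within distance $\delta$ of $\Pi_d$ in $L^2(\D_X)$.
\end{assumption}

\begin{thm}[Regression with the Mask]\label{thm:upper}
Let $d\ge1$ and suppose Assumption~\ref{ass} holds. Consider causal linear networks with
\[
D=\lfloor d/2\rfloor+2,\qquad m_G=20,\qquad d_{\rm embed}=6d+17 .
\]
One such network computes $\tilde G$ for every $n$, and $\RR(\tilde G)\le\delta^2+R_F^2(d+1)/n$. Moreover, let $\G$ be the class of these networks with outputs clipped to $[-R_F,R_F]$, and let $\hat G$ minimize $\RR^\Gamma$ over $\G$ up to an error $R_F^2/L$. Then, for an absolute constant $C$,
\[
\E_\Gamma\RR(\hat G)\le2\delta^2+\frac{2R_F^2(d+1)}n+\frac{CR_F^2\,d^4\log(2L)}L .
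\]
\end{thm}

For fixed $d$ and $\delta=0$, the bound in \citep{Hsu} is of order $1/n+\sqrt{n\log(nL)/L}$, with ReLU attention, FFNs and $O(dn)$ heads. The next result shows that the mask is what lets us dispense with these components.

\begin{thm}[No Regression without the Mask]\label{thm:unmasked}
Let $\D_X$ be uniform on $[-1,1]$ and let $d\ge2$. Suppose $f=a_0+a_1q_1+g$, where $(a_0,a_1)$ has a density, and $g$ is an independent, bounded, random element of $\operatorname{span}(q_2,\dots,q_d)$ with the same law as $-g$. Then
\[
\liminf_{n\to\infty}\ \inf_{G\in\mathcal U}\RR(G)\ \ge\ \E\|g\|^2 .
\]
\end{thm}

The right side is the error of the best affine approximation of $f$. The hypothesis covers the independent uniform Legendre coefficients used in the polynomial experiments of \citep{Hsu}.

A depth-$D$ network can have degree $3^D$, so the depth in Theorem~\ref{thm:upper} may look wasteful. Our main lower bound shows that it is needed. For $\D_X$ uniform on $[-1,1]$, define
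\[
\mathcal E(n,d,D)=\inf_{G\in\CC_D}\ \sup_{f\in\Pi_d,\ \|f\|_\infty\le1}\E|G(\mathbf{s}^f)-f(x)|^2 .
\]

\begin{thm}[Necessary and Sufficient Depth]\label{thm:depth}
There is an absolute constant $C>1$ such that, for all $n,d,D\ge1$:
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=2pt]
\item $\mathcal E(n,d,D)\le(d+1)/n$ if $D\ge\lfloor d/2\rfloor+2$ or $D\ge\log_2\big((n+1)(2d+1)\big)+3$;
\item $\mathcal E(n,d,D)\ge C^{-D}$ if $D<d/2$ and $n\ge C^D$.
\end{enumerate}
\end{thm}

\begin{rem}
For fixed $d$, the least depth at which the error vanishes as $n\to\infty$ therefore lies in $[d/2,\,d/2+2]$. Jointly in $n\ge2$ and $d\le\sqrt n$, the least depth that attains error $(d+1)/n$ is $\Theta(\min\{d,\log n\})$. Indeed, if $D<d/2$ attains this error, then (ii) forces $n<C^D$ or $C^{-D}\le2/\sqrt n$.
\end{rem}

\begin{rem}
The obstruction also holds on average over $f$. The error of $G\in\CC_D$ is a nonnegative polynomial of degree at most $2\cdot3^D$ in the coefficients of $f$. If $\D_F$ has a density with bounded support in $\Pi_d$, equivalence of norms gives $\RR(G)\ge c\,\mathcal E(n,d,D)$, with $c$ independent of $n$ and $G$.
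\end{rem}

\begin{rem}\label{rem:pe}
If the encodings $\mathcal I_t$ are added to the causal model, (ii) holds with $C^D$ replaced by a constant depending only on $D$, and Theorem~\ref{thm:moments} below holds as stated. See Appendix~\ref{app:pe}. Thus the ReLU transformers of \citep{Hsu}, of depth $O(\log d)$, are exponentially shallower than any consistent family of causal linear networks with the same encodings.
\end{rem}

\subsection{Proof Sketch of Theorem~\ref{thm:depth}(ii)}

The full proof is in Appendix~\ref{app:depth}. It has an algebraic part and a probabilistic part.

\paragraph{Nilpotency.} The state $s_t=(S_t^1,\dots,S_t^D)$ satisfies an implicit recursion $s_t=s_{t-1}+B(s_t,\xi_t)$, where $B$ is quadratic in $\xi_t$. Each layer depends only on the layers below it, so the Jacobian $J=\partial_sB$ satisfies $J^D=0$. Hence
\[
\frac{\partial s_t}{\partial\xi_t}=(I+J+\dots+J^{D-1})\,\partial_\xi B .
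\]
In terms of $s_{t-1}$ and $\xi_t$, this derivative can have exponentially large degree in $\xi_t$. In terms of $s_t$ and $\xi_t$, its degree in $\xi_t$ is at most $2D-1$.

\paragraph{Small Influences.} The state $s_t$ itself depends on $\xi_t$, and large weights might amplify this dependence. We show that one token accounts for only an $O(1/t)$ fraction of the variance of any bounded-degree polynomial in $s_t$, whatever its coefficients. So the response of the network to the label $y_t$ is nearly a polynomial of degree $2D-1$ in $x_t$, and is nearly orthogonal to $q_{2D+1}(x_t)$. A network with small variance therefore cannot detect the $q_{2D+1}$ component of $f$.

\section{Moments and Beyond}\label{sec:beyond}

\subsection{The Moment Hierarchy}

The rate of two degrees per layer is not special to regression. Let $\mu_0\ne\mu_1$ be probability laws with densities on $[-1,1]^p$. The context is drawn i.i.d.\ from $\mu_j$, the query token is $0$, and the network must output $j$. The best error at depth $D$ is
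\[
e_D(n)=\inf_{G\in\CC_D}\tfrac12\big(\E_{\mu_0}G^2+\E_{\mu_1}(G-1)^2\big).
\]
The constant output $1/2$ has error $1/4$.

\begin{thm}[Depth $D$ Detects Exactly the Moments of Degree at Most $2D$]\label{thm:moments}
Let $k$ be the least degree of a monomial whose means under $\mu_0$ and $\mu_1$ differ. As $n\to\infty$:
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=2pt]
\item if $k\le2D$, then $e_D(n)=O(1/n)$;
\item if $k>2D$, then $\liminf e_D(n)>0$;
\item if $k>4D$, then $e_D(n)\ge\frac14-O(n^{-1/2})$.
\end{enumerate}
\end{thm}

Every $k\ge1$ occurs: for $p=1$, take $\mu_0$ uniform and $d\mu_1=(1+q_k/\sqrt{2k+1})\,d\mu_0$. So the depth hierarchy is strict at every level, and no amount of width replaces one layer.

\subsection{Universality and Random Weights}

\begin{prop}[Universality]\label{prop:universal}
Let $\Psi(\mu,\xi)$ be a jointly continuous real function of a probability law $\mu$ on $[-1,1]^p$, with the weak topology, and a point $\xi\in[-1,1]^p$. For every $\varepsilon>0$ there is a single causal linear network $G$ such that
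\[
\Big|G(\xi_1,\dots,\xi_{n+1})-\Psi\Big(\frac1n\sum_{i\le n}\delta_{\xi_i},\,\xi_{n+1}\Big)\Big|\le\varepsilon
\]
for all $n\ge1$ and all tokens in $[-1,1]^p$.
\end{prop}

Our constructions use exact cancellations, but a wide network can leave these to its readout.

\begin{prop}[Generic Weights Featurize]\label{prop:generic}
For every $D$ and $p$ there are $d_{\rm embed}$ and $m_G$ with the following property. Take $\rho_\ell=1$ and fix the attention weights outside a set of Lebesgue measure zero. Then, at every context length, every $G\in\CC_D$ is reproduced exactly by a suitable readout $\mathbf{c}$.
\end{prop}

So from a Gaussian initialization, the best depth-$D$ predictor is found by linear least squares on the readout. The width given by our proof is independent of $n$ but grows rapidly with $D$.

\section{Conclusion}

The mask decides whether linear attention can learn nonlinear functions in context. Unmasked networks see only a Gram matrix. Causal networks gain two degrees of moments per layer and, on long contexts, can do no better. The lower bounds allow arbitrary real weights and exact arithmetic. The construction of Section~\ref{sec:realize} cancels intermediate values as large as $n^{O(d)}$, so it is numerically delicate for large $d$. We have not run experiments, and we do not claim that end-to-end gradient training finds this construction. Whether it does, and how to close the gap of at most two layers in Theorem~\ref{thm:depth}, remain open.

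\appendix

\section{Relevant Lemmas}

We use the inequalities of Markov and Bernstein \citep[Chapter 4]{DL}: for $\psi\in\Pi_k$, with suprema over $[-1,1]$, we have $\|\psi'\|_\infty\le k^2\|\psi\|_\infty$ and $|\psi'(0)|\le k\|\psi\|_\infty$. Since $\sum_{j\le k}q_j^2\le(k+1)^2$, we also have $\|\psi\|_\infty\le(k+1)\|\psi\|$.

\subsection{Iterated Sums Have Small Influences}

An \emph{iterated sum of order $r$} is a family of functions, one for each length $m$, of the form
\[
\sum_{1\le i_1<\dots<i_r\le m}\varphi_1(\xi_{i_1})\cdots\varphi_r(\xi_{i_r}),
\]
where the $\varphi_j$ are polynomials, possibly constant. A family $(A_m)$ has \emph{order at most $K$} if it is a linear combination of iterated sums with $r\le K$. We use the same term for each of its members. Sorting terms by the relative position of their indices shows that orders add under products, and that passing from $A_m$ to $\sum_{i\le m}\varphi(\xi_i)A_i$ raises the order by at most one.

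For i.i.d.\ tokens, $\E_t$ denotes integration over $\xi_t$ alone, and $\Delta_tA=A-\E_tA$.

\begin{lemma}\label{lem:nik}
If $\gamma\in\Pi_k$ with $k\ge1$, then $\max_{t=1,\dots,m}|\gamma(t)|\le\frac{32k^2}m\sum_{t=1}^m|\gamma(t)|$.
\end{lemma}

\begin{proof}
We may assume $m>32k^2$. Let $M$ be the maximum of $|\gamma|$ on $[1,m]$. By Markov's inequality, $|\gamma|\ge M/2$ on a subinterval of length $(m-1)/(4k^2)$. This subinterval contains at least $m/(16k^2)$ integers.
\end{proof}

\begin{lemma}[Influence Lemma]\label{lem:influence}
Let $\xi_1,\dots,\xi_m$ be i.i.d.\ and bounded, and let $A$ have order at most $K\ge1$.
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=2pt]
\item We have $\sum_t\|\Delta_tA\|^2\le K\Var A$, and $\|\Delta_tA\|^2\le\frac{128K^3}m\Var A$ for each $t$.
\item Fix a linear functional on polynomials in one token. Let $\gamma(t)$ be obtained from $A$ by applying the functional in $\xi_t$ and averaging over the other tokens. Then
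\[
\sum_{t=1}^m|\gamma(t)|\le2\sum_{m/(64K^2)<t\le m}|\gamma(t)| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
$A$ is a sum of functions of at most $K$ tokens each. Its Hoeffding decomposition therefore involves only sets of size at most $K$, which gives the first inequality.

Splitting each iterated sum at position $t$ gives
\[
A=\sum_jA_j(\xi_{<t})\,\varphi_j(\xi_t)\,A'_j(\xi_{>t}).
\]
The list of families $A_j,A_j'$ and polynomials $\varphi_j$ does not depend on $t$, and the orders of $A_j$ and $A_j'$ sum to at most $K$. The mean of an iterated sum of order $r$ over $l\ge0$ tokens is $\binom lr\prod_i\E\varphi_i$, a polynomial in $l$ of degree at most $r$. So $\|\Delta_tA\|^2$ and $\gamma(t)$ are polynomials in $t$ of degrees at most $2K$ and $K$. Lemma~\ref{lem:nik} now gives the second inequality in (i). It also shows that the positions $t\le m/(64K^2)$ contribute at most half of $\sum_t|\gamma(t)|$, which is (ii).
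\end{proof}

Let $\psi_1,\psi_2,\dots$ be a basis of the polynomials of degree at most $k$ that is orthonormal for the token law. Let $\Lambda^2\ge1$ bound $\sum_j\psi_j^2$ on the support of that law. For a polynomial $w(z)=\sum_jc_j\psi_j(z)$ with random coefficients, put $\|w\|_*^2=\sum_j\E c_j^2$. This is the mean square of $w$ at an independent token.

\begin{lemma}[Decoupling Lemma]\label{lem:decouple}
Suppose each $c_j$ is a polynomial in the tokens that, for every fixed $\xi_{>t}$, has order at most $K$ in $\xi_1,\dots,\xi_t$. Let $\bar w=\sum_j(\E_tc_j)\psi_j$ and $\eta_t=(128K^3/t)^{1/2}$. If $\Lambda\eta_t\le1/4$, then
\[
\|w(\xi_t)-\bar w(\xi_t)\|\le\Lambda\eta_t\|w\|_*,\qquad\|w\|_*\le2\|w(\xi_t)\| .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:influence}(i), applied conditionally on $\xi_{>t}$, gives $\|\Delta_tc_j\|\le\eta_t\|c_j\|$. The first bound follows by Cauchy--Schwarz. The coefficients of $\bar w$ are independent of $\xi_t$, so $\|\bar w(\xi_t)\|=\|\bar w\|_*\ge(1-\eta_t)\|w\|_*$. The triangle inequality gives the second bound.
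\end{proof}

\subsection{The Gradient of a Causal Network}\label{app:gradient}

Fix $n$ and $G\in\CC_D$, absorb the $\rho_\ell$ into the weights, and put $K=3^D$. For a tuple of matrices $s=(S^1,\dots,S^D)$, define
\[
M_0=I,\qquad M_\ell(s)=\Big(I+\sum_jV_j^\ell S^\ell Q_j^\ell\Big)M_{\ell-1}(s).
\]
By \eqref{eq:layer}, $\h_t^\ell=M_\ell(s_t)\h_t^0$, where $s_t=(S_t^1,\dots,S_t^D)$. For $t\le n$ we have $\h_t^0=\h(\xi_t)$ for an affine map $\h$. Therefore $s_0=0$ and
\begin{equation}\label{eq:state}
s_t=s_{t-1}+B(s_t,\xi_t),\qquad B^\ell(s,\xi)=M_{\ell-1}(s)\,\h(\xi)\h(\xi)^TM_{\ell-1}(s)^T .
\end{equation}
The block $B^\ell$ depends on $s$ only through $S^1,\dots,S^{\ell-1}$.

Give the entries of $S^\ell$ the \emph{grade} $\omega_\ell=3^{\ell-1}$, and let the grade of a polynomial in $s$ be the resulting weighted degree. Then $M_\ell$ has grade at most $(3^\ell-1)/2$, and $B^\ell$ has grade at most $\omega_\ell-1$. Induction on $\ell$ in \eqref{eq:state} gives two facts.
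\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=2pt]
\item The entries of $S_t^\ell$ have order at most $\omega_\ell$ and total degree at most $2\omega_\ell$ in the tokens.
\item They are polynomials in $(s_{t-1},\xi_t)$ of grade at most $\omega_\ell$. This also holds for $t=n+1$.
\end{enumerate}
For $m\le n$, call a polynomial in $s_m$ of grade at most $K$ a \emph{statistic} of $\xi_1,\dots,\xi_m$. By (a), a statistic has order at most $K$ and total degree at most $2K$. By (b), $G$ is a polynomial in $(s_n,\xi_{n+1})$ of grade at most $(K-1)/2$. So $G$ has degree at most $K$ in the context, and for a fixed query both $G$ and $(G-c)^2$ are statistics, for any constant $c$.

\begin{lemma}[Gradient Lemma]\label{lem:gradient}
Let $F$ be a statistic of $\xi_1,\dots,\xi_m$, let $t\le m$, and let $\partial$ be the derivative in one coordinate of $\xi_t$. Then
\[
\partial F=\sum_{|\alpha|\le2D-1}\xi_t^\alpha\,W_\alpha(s_t,\xi_{>t}),
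\]
where each $W_\alpha$ is a polynomial of grade at most $K$ in $s_t$. In particular, for fixed $\xi_{>t}$, each $W_\alpha$ is a statistic of $\xi_1,\dots,\xi_t$.
\end{lemma}

\begin{proof}
By (b), $F=\Phi(s_t,\xi_{>t})$ for a polynomial $\Phi$ of grade at most $K$. Let $J$ be the Jacobian of $B$ in $s$, and let $\dot B$ be its partial derivative in the chosen coordinate of $\xi$, both evaluated at $(s_t,\xi_t)$. Differentiating \eqref{eq:state} gives $\partial s_t=J\,\partial s_t+\dot B$. The matrix $J$ is strictly block lower triangular with $D$ blocks, so
\[
\partial F=\nabla_s\Phi\cdot\sum_{j=0}^{D-1}J^j\dot B .
\]
As polynomials in $(s,\xi)$, the entries of $J$ and $\dot B$ have degrees at most $2$ and $1$ in $\xi$. This gives the bound $2D-1$. Block $\ell$ of $\nabla_s\Phi$ has grade at most $K-\omega_\ell$, block $(\ell,\ell')$ of $J$ has grade at most $\omega_\ell-\omega_{\ell'}$, and block $\ell'$ of $\dot B$ has grade at most $\omega_{\ell'}$. In each product these bounds telescope to $K$.
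\end{proof}

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:upper}}

The network was built in Section~\ref{sec:realize}. Let $\psi_0,\dots,\psi_d$ be an orthonormal basis of $\Pi_d$ in $L^2(\D_X)$. Then $\tilde G=\sum_k\big(\frac1n\sum_iy_i\psi_k(x_i)\big)\psi_k(x)$. So for fixed $f$,
\[
\E|\tilde G-f(x)|^2=\operatorname{dist}(f,\Pi_d)^2+\frac1n\sum_{k=0}^d\Var(f\psi_k)\le\delta^2+\frac{R_F^2(d+1)}n .
\]
Clipping does not increase this error.

For the statistical error we use two standard results. First, a class whose values are polynomials of degree at most $k$ in $W$ real parameters has pseudo-dimension $O(W\log(2k))$ \citep[Theorem 8.3]{AB}, and clipping does not increase it. Here $W=O(d^3)$ and $k\le3^D$, so $\G$ has pseudo-dimension at most $V=Cd^4$, for every $n$. Second, for predictions and labels bounded by $R_F$,
\[
\E_\Gamma\sup_{G\in\G}\big[\RR(G)-2\RR^\Gamma(G)\big]\le\frac{CR_F^2V\log(2L)}L .
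\]
This is the integrated form of \citep[Theorems 9.4 and 11.4]{GKKW}, applied with the label included among the inputs. Finally, $\E_\Gamma\RR^\Gamma(\hat G)\le\RR(\tilde G)+R_F^2/L$. Combining the three bounds proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:unmasked}}

An unmasked layer multiplies the matrix of hidden states on the left by a function of its Gram matrix. By induction, the output is a function of $x$ and of $Z=\sum_{i\le n}\h_i^0(\h_i^0)^T$.

\textbf{Step 1: Reduction to a sign.} By symmetry we may take $f=a_0+a_1q_1+\sigma g$, where $\sigma$ is an independent uniform sign. Condition on $g\ne0$. Then $\Theta=\E_x[G\,g(x)]/\|g\|^2$ is a function of $Z$, and $\E_x|G-f(x)|^2\ge\|g\|^2(\Theta-\sigma)^2$ by Cauchy--Schwarz. Let $\tau_n$ be the total variation distance between the laws of $Z$ for $\sigma=1$ and $\sigma=-1$. Since $(\Theta-1)^2+(\Theta+1)^2\ge2$, we have $\E(\Theta-\sigma)^2\ge1-\tau_n$. By dominated convergence in $g$, it suffices to prove $\tau_n\to0$.

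\textbf{Step 2: A local limit theorem.} Apply an invertible affine map to the encodings $\mathcal I_i$ to obtain vectors $\mathbf{e}_i\in\R^2$ with $\sum_{i\le n}\mathbf{e}_i=0$ and $\frac1n\sum_{i\le n}\mathbf{e}_i\mathbf{e}_i^T=I$. The functions $1,\cos,\sin$ are linearly independent on $[0,\pi/2]$, so these vectors are bounded uniformly for large $n$. Define
\[
X=\frac1{\sqrt n}\sum_{i\le n}\big(q_1(x_i),\dots,q_{2d}(x_i),\,\mathbf{e}_iq_1(x_i)\big),\qquad
Y=\frac1{\sqrt n\,\|g\|}\sum_{i\le n}\mathbf{e}_i\,g(x_i).
\]
The vector $(X,Y)$ has identity covariance, so it converges in law to a standard Gaussian. We claim that it converges in total variation.

Every $\psi\in\Pi_{2d}$ with mean zero satisfies $|\E e^{\mathrm i\psi(x)}|\le(1+\|\psi\|^2)^{-c}$, where $c=c(d)>0$. For small $\psi$ this follows from Taylor expansion. For large $\psi$ it follows from van der Corput's bound $|\E e^{\mathrm i\psi(x)}|\le C\|\psi\|^{-1/(2d)}$ \citep[Chapter VIII]{Stein}. In between it follows by compactness.

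The characteristic function of $(X,Y)$ at $\zeta$ is $\prod_j\E e^{\mathrm i\psi_j(x)/\sqrt n}$, for mean-zero polynomials $\psi_j\in\Pi_{2d}$ with $\frac1n\sum_j\|\psi_j\|^2=|\zeta|^2$ and $\|\psi_j\|\le C|\zeta|$. A fixed fraction of the indices thus have $\|\psi_j\|^2\ge|\zeta|^2/2$. So the product has modulus at most $(1+|\zeta|^2/(2n))^{-cn}$. This bound decreases in $n$ and is integrable for large $n$. Dominated convergence and Fourier inversion give pointwise convergence of the densities, and Scheff\'e's lemma proves the claim.

\textbf{Step 3: The sign is hidden.} Let $\mathbf{b}=(b_0,b_1)$ be the least squares coefficients of $g(x_i)$ on $(1,q_1(x_i))$, and let $r_i$ be the residuals. Both $\mathbf{b}$ and $\sum_ir_i^2$ are functions of $X$, and $\mathbf{b}\to0$ in probability. With $\mathbf{a}=(a_0,a_1)$, we have
\[
y_i=(\mathbf{a}+\sigma\mathbf{b})\cdot(1,q_1(x_i))+\sigma r_i,\qquad\sum_ir_i=\sum_ix_ir_i=0 .
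\]
Hence $Z$ is a function, the same for both signs, of
\[
X,\qquad\mathbf{a}+\sigma\mathbf{b},\qquad Y_\sigma=\frac\sigma{\sqrt n}\sum_i\mathbf{e}_ir_i=\sigma\big(\|g\|Y-b_1X'\big),
\]
where $X'$ denotes the last two coordinates of $X$.

The vector $\mathbf{a}$ has a density and is independent of the inputs. By continuity of translation in $L^1$, replacing $\mathbf{a}+\sigma\mathbf{b}$ by $\mathbf{a}$ changes the joint law by $o(1)$ in total variation. By Step 2, so does replacing $(X,Y)$ by a standard Gaussian. Here we set $\mathbf{b}(X)=0$ where it is undefined, and $\mathbf{b}(X)\to0$ in probability still holds. After both replacements, $Y_\sigma$ given $(X,\mathbf{a})$ is Gaussian with covariance $\|g\|^2I$. Its mean $-\sigma b_1X'$ tends to $0$ in probability. Therefore $\tau_n\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:depth}}\label{app:depth}

\textbf{Part (i).} The first case is Theorem~\ref{thm:upper}. For the second, note that $t^aP(t^b)$ is a polynomial in the position $t$ of degree exactly $a+b+1$. So after $j$ layers, all polynomials in $t$ of degree at most $2^j-1$ can be channels. After $\lceil\log_2(n+1)\rceil$ layers these include the indicator $\mathbf{1}_i$ of each position. One more layer writes $\chi P(\mathbf{1}_ix)$ and $\chi P(\mathbf{1}_iy)$, which copies the prompt to the query position. Channels supported at the query can be multiplied in one layer, since $ab=a\,P(1\cdot b)$ for such channels. So $\lceil\log_2(2d+1)\rceil$ further layers produce all the monomials in \eqref{eq:predictor}, and the readout combines them.

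\medskip
\textbf{Part (ii).} Let $G\in\CC_D$ have worst-case error $\varepsilon^2$. Put $k=2D+1\le d$, $K=3^D$ and $t_0=n/(64K^2)$. All constants $C$ below are absolute.

\textbf{Step 1: Linearization in the labels.} The function $F=\E_x[q_k(x)G]$ is a statistic of the context. Write $F[f]$ for its value when $y_i=f(x_i)$. By Cauchy--Schwarz, $\|F[f]-\langle q_k,f\rangle\|\le\varepsilon$ whenever $f\in\Pi_d$ and $\|f\|_\infty\le1$. Define
\[
\beta_t=\partial_{y_t}F\big|_{y_1=\dots=y_n=0},\qquad A_f=\sum_{t\le n}f(x_t)\beta_t=\frac{d}{d\lambda}F[\lambda f]\Big|_{\lambda=0}.
\]
The map $\lambda\mapsto F[\lambda f]-\lambda\langle q_k,f\rangle$ is an $L^2$-valued polynomial of degree at most $K$, with norm at most $\varepsilon$ on $[-1,1]$. Apply Bernstein's inequality to its inner product with each unit vector, and rescale $f$. This gives
\begin{equation}\label{eq:linear}
\|A_f-\langle q_k,f\rangle\|\le K\varepsilon\|f\|_\infty\qquad\text{for all }f\in\Pi_d .
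\end{equation}
Taking a homogeneous part in the labels and substituting $y_i=f(x_i)$ do not increase order. In particular, $A_f$ has order at most $K$ in the i.i.d.\ variables $x_i$.

Now let $f(z)$ be $z^k$ or $z^{k-1}$. Then $A_f$ has degree at most $K+k\le2K$ in $x_t$, so Markov's inequality gives $\|\partial_{x_t}A_f\|\le C^D\|\Delta_tA_f\|$. By Lemma~\ref{lem:influence}(i) and \eqref{eq:linear},
\begin{equation}\label{eq:energy}
\sum_{t\le n}\|\partial_{x_t}A_f\|^2\le C^D\varepsilon^2 .
\end{equation}

\textbf{Step 2: Low-degree structure.} Fix $t>t_0$. Apply Lemma~\ref{lem:gradient} to $\partial_{y_t}F$ and set all labels to zero. This gives $\beta_t=w_t(x_t)$ for a random polynomial $w_t(z)$ of degree at most $2D-1=k-2$. Next apply the lemma to $\partial_{x_t}F$ and keep the part that is linear in the labels. By the chain rule,
\[
\partial_{x_t}A_f=\pi_f(x_t),\qquad\pi_f(z)=f'(z)w_t(z)+f(z)u_t(z)+r_{t,f}(z).
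\]
Here $u_t$ comes from the terms $x_t^ay_tW_{(a,1)}$, with the labels in $W_{(a,1)}$ set to zero. The polynomial $r_{t,f}$ comes from the terms $x_t^aW_{(a,0)}$, with the linear part of $W_{(a,0)}$ evaluated at $y_i=f(x_i)$. Thus $w_t$ and $u_t$ do not depend on $f$, and we have $\deg u_t\le k-3$ and $\deg r_{t,f}\le k-2$. For fixed $x_{>t}$, all coefficients have order at most $K$ in $x_1,\dots,x_t$.

For our two choices of $f$, the polynomials $\pi_f$ and $w_t$ have degree at most $4D-1$. We may therefore use Lemma~\ref{lem:decouple} with $\Lambda=4D$. Its condition holds when $n\ge C^D$, because $\eta_t\le\eta:=(2^{13}K^5/n)^{1/2}$.

\textbf{Step 3: The label weights are small.} The two choices of $f$ give
\[
\pi_{z^k}=z^{k-1}(kw_t+zu_t)+r_{t,z^k},\qquad
\pi_{z^{k-1}}=z^{k-2}\big((k-1)w_t+zu_t\big)+r_{t,z^{k-1}} .
\]
Write $[z^a]$ for the coefficient of $z^a$. Both remainders have degree at most $k-2$, so
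\[
[z^0]w_t=\tfrac1k[z^{k-1}]\pi_{z^k},\qquad
[z^a]w_t=[z^{k-1+a}]\pi_{z^k}-[z^{k-2+a}]\pi_{z^{k-1}}\quad(a\ge1).
\]
The monomial coefficients of a polynomial in $\Pi_{4D}$ are at most $C^D$ times its $L^2$ norm, as its Legendre expansion shows. Hence $\|w_t\|_*\le C^D(\|\pi_{z^k}\|_*+\|\pi_{z^{k-1}}\|_*)$. By Lemma~\ref{lem:decouple}, $\|\pi_f\|_*\le2\|\partial_{x_t}A_f\|$. With \eqref{eq:energy} we obtain
\begin{equation}\label{eq:small}
\sum_{t>t_0}\|w_t\|_*^2\le C^D\varepsilon^2 .
\end{equation}

\textbf{Step 4: Orthogonality.} Let $\gamma(t)=\E[q_k(x_t)\beta_t]$, so that $\E A_{q_k}=\sum_t\gamma(t)$. The polynomial $\bar w_t$ has degree less than $k$, and its coefficients are independent of $x_t$. Therefore $\E[q_k(x_t)\bar w_t(x_t)]=0$, and Lemma~\ref{lem:decouple} gives $|\gamma(t)|\le4D\eta\|w_t\|_*$ for $t>t_0$.

Apply Lemma~\ref{lem:influence}(ii) to $F$, with tokens $(x_i,0)$ and the functional $\varphi\mapsto\E[q_k(x)\,\partial_y\varphi(x,0)]$. Together with Cauchy--Schwarz and \eqref{eq:small}, this yields
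\[
|\E A_{q_k}|\le2\sum_{t>t_0}|\gamma(t)|\le8D\eta\sqrt n\,\Big(\sum_{t>t_0}\|w_t\|_*^2\Big)^{1/2}\le C^D\varepsilon .
\]
On the other hand, \eqref{eq:linear} gives $|\E A_{q_k}-1|\le K\sqrt{2k+1}\,\varepsilon$. Hence $1\le C^D\varepsilon$, which proves (ii) after enlarging $C$. \qed

\section{Proofs for Section~\ref{sec:beyond}}

\subsection{Proof of Theorem~\ref{thm:moments}}

For (i), let $\varphi$ be a monomial of degree $k$ with means $m_0\ne m_1$. By Lemma~\ref{lem:feature}, a depth-$D$ network can output $\big(\frac1n\sum_{i\le n}\varphi(\xi_i)-m_0\big)/(m_1-m_0)$. Its error is $O(1/n)$.

For (ii) and (iii), fix $G\in\CC_D$ and put $K=3^D$. Let $\mu_\lambda=(1-\lambda)\mu_0+\lambda\mu_1$ for $\lambda\in[0,1]$. Write $\E^\lambda$ and $\|\cdot\|$ for the mean and the norm under i.i.d.\ tokens from $\mu_\lambda$. Constants now depend only on $D,p,\mu_0,\mu_1$. Each $\mu_\lambda$ dominates $\mu_0/2$ or $\mu_1/2$. So on polynomials in one token of degree at most $2K$, the $L^2(\mu_\lambda)$ norm is equivalent to the coefficient norm, uniformly in $\lambda$.

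\textbf{Step 1: High powers of one token are small.} Fix a position $t$. Expand a polynomial in the tokens as $F=\sum_\alpha\xi_t^\alpha F_\alpha$, where the $F_\alpha$ do not involve $\xi_t$, and set
\[
|F|_j=\Big(\sum_{|\alpha|>j}\|F_\alpha\|^2\Big)^{1/2}.
\]
We claim that for $C\le t\le m$, every statistic $F$ of $\xi_1,\dots,\xi_m$ satisfies
\begin{equation}\label{eq:tail}
|F|_{2D}\le Ct^{-1}\|F\|,\qquad|F|_{4D}\le Ct^{-3/2}\|F\| .
\end{equation}
By Lemma~\ref{lem:gradient}, each derivative in $\xi_t$ has the form $\partial F=w(\xi_t)$, where $w(z)=\sum_{|\alpha|\le2D-1}z^\alpha W_\alpha$. Lemmas~\ref{lem:decouple} and~\ref{lem:influence}(i) give
\[
\max_\alpha\|W_\alpha\|\le C\|w\|_*\le C\|\partial F\|\le C\|\Delta_tF\|\le Ct^{-1/2}\|F\| .
\]
Since $\bar w(\xi_t)$ has degree at most $2D-1$ in $\xi_t$, Lemma~\ref{lem:decouple} also gives
\[
|\partial F|_{2D-1}\le C\|w(\xi_t)-\bar w(\xi_t)\|\le Ct^{-1}\|F\| .
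\]
The first bound in \eqref{eq:tail} follows, because $|F|_{j+1}\le\sum_\partial|\partial F|_j$, with the sum over the coordinates of $\xi_t$. Now apply that bound to $W_\alpha$, conditionally on $\xi_{>t}$. We get
\[
|\partial F|_{4D-1}\le\sum_\alpha|W_\alpha|_{2D}\le Ct^{-1}\sum_\alpha\|W_\alpha\|\le Ct^{-3/2}\|F\|,
\]
which proves the second bound.

\textbf{Step 2: Interpolation.} Let $F$ be a statistic of the whole context. Then $\frac d{d\lambda}\E^\lambda F=\sum_t\gamma(t)$, where $\gamma(t)$ integrates token $t$ against $\mu_1-\mu_0$ and the other tokens against $\mu_\lambda$. The moments of degree less than $k$ agree, so $|\gamma(t)|\le C|F|_{k-1}$, with the seminorm taken at position $t$. For large $n$, Lemma~\ref{lem:influence}(ii) and \eqref{eq:tail} give
\begin{equation}\label{eq:derivative}
\Big|\frac d{d\lambda}\E^\lambda F\Big|\le
\begin{cases}C\|F\|&\text{if }k>2D,\\ Cn^{-1/2}\|F\|&\text{if }k>4D.\end{cases}
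\end{equation}

\textbf{Step 3: Hypercontractivity.} We recall Bonami's argument. Choose $b\ge1$, independent of $\lambda$, such that $\|\psi\|_4\le b\|\psi\|$ for polynomials $\psi$ in one token of degree at most $K$. We claim that every polynomial $A$ in the tokens of total degree at most $j\le K$ satisfies $\|A\|_4^2\le(4b^2)^j\|A\|^2$.

Induct on the number $m$ of tokens. Put $u=\|\E_mA\|_4$ and $v=\|\Delta_mA\|_4$. In the expansion of $\|A\|_4^4$, the term linear in $\Delta_mA$ vanishes. So H\"older's inequality gives
\[
\|A\|_4^4\le u^4+6u^2v^2+4uv^3+v^4\le(u^2+4v^2)^2 .
\]
Write $\Delta_mA=\sum_i\psi_i(\xi_m)A_i$, with orthonormal mean-zero $\psi_i$ and polynomials $A_i$ of degree at most $j-1$ in the other tokens. Then $v^2\le b^2\sum_i\|A_i\|_4^2$. The induction hypothesis for $\E_mA$ and the $A_i$ proves the claim. In particular, $\|(G-c)^2\|\le C\,\E^\lambda(G-c)^2$ for every constant $c$.

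\textbf{Step 4: Conclusion.} Let $k>2D$. Apply \eqref{eq:derivative} to $F=G^2$. By Step 3 and Gr\"onwall's inequality, $\E^\lambda G^2\le C\,\E^0G^2$ for all $\lambda$. Therefore
\[
1\le2\E^1G^2+2\E^1(G-1)^2\le C\big(\E^0G^2+\E^1(G-1)^2\big),
\]
which is (ii).

Let $k>4D$. We may assume $\E^0G^2\le1$, since otherwise the error exceeds $1/4$. Then $F=(G-1)^2$ satisfies $\|F\|\le C$ for all $\lambda$. By \eqref{eq:derivative}, the error of $G$ is at least
\[
\tfrac12\E^0\big[G^2+(G-1)^2\big]-Cn^{-1/2}\ge\tfrac14-Cn^{-1/2}.
\]
This is (iii). \qed

\subsection{Proof of Proposition~\ref{prop:universal}}

By the Stone--Weierstrass theorem, $\Psi$ is uniformly within $\varepsilon$ of a polynomial in $\xi$ and finitely many moments of $\mu$. We compute this polynomial exactly.

One layer restricts any channel $a$ to the query, since $\chi a=P(\chi a)$. As in Appendix~\ref{app:depth}, channels supported at the query can be multiplied. So for each monomial $\varphi$ we obtain $\chi\varphi$, and Lemma~\ref{lem:feature} gives $\chi P(\varphi)$. Their difference is $\chi\sum_{i\le n}\varphi(\xi_i)$. One layer with $\rho=n$ turns these sums into empirical moments, and further products evaluate the polynomial. No weight depends on $n$. \qed

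\subsection{Proof of Proposition~\ref{prop:generic}}

Regard the outputs of depth-$D$ networks with $\rho_\ell=1$ as functions on prompts of all lengths, and let $\mathcal V$ be their span. By Appendix~\ref{app:gradient}, each output is a polynomial of bounded degree in the query, whose coefficients have order at most $K$ and degree at most $2K$ in the context. So $N=\dim\mathcal V$ is finite.

Choose $N$ networks whose outputs form a basis of $\mathcal V$. One wide network simulates all of them, by storing the increments $\h_t^\ell-\h_t^0$ of each in separate rows. It produces the basis through readouts $\mathbf{c}_1,\dots,\mathbf{c}_N$. Choose $N$ prompts on which the basis has an invertible evaluation matrix. With the readouts and prompts fixed, the determinant of this matrix is a nonzero polynomial in the attention weights. Off its zero set, the $N$ readouts give independent elements of $\mathcal V$, which therefore span $\mathcal V$. Finally, at a fixed $n$ the normalizations can be absorbed into the weights, so every $G\in\CC_D$ agrees at that length with an element of $\mathcal V$. \qed

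\section{Causal Networks with Sinusoidal Encodings}\label{app:pe}

We prove Remark~\ref{rem:pe}. The constructions ignore the extra rows. Lemma~\ref{lem:gradient} is unchanged, because at each position $\h_t^0$ is still affine in $\xi_t$.

A statistic now has total degree at most $2K$ in the tokens and the encodings. Accordingly, in the definition of an iterated sum we allow factors $\varphi_j(\xi_{i_j})e^{\mathrm i\nu_j\theta i_j}$, with integers $\nu_j$ satisfying $\sum_j|\nu_j|\le2K$. The only step affected is the use of Lemma~\ref{lem:nik} for the functions $t\mapsto\|\Delta_tA\|^2$ and $t\mapsto\gamma(t)$ in Lemma~\ref{lem:influence}.

For $n\ge K$ we have $e^{\mathrm i\nu\theta}\ne1$ whenever $0<|\nu|\le4K$. Evaluating the sums one index at a time shows that both functions lie in the span of
\[
(\theta t)^ae^{\mathrm i\nu\theta t},\qquad0\le a\le2K,\quad|\nu|\le4K .
\]
This is a fixed finite-dimensional space of analytic functions of $\theta t\in[0,\pi/2]$. On it, the $C^1$ norm is equivalent to the $L^1$ norm over any fixed subinterval. Comparison with Riemann sums therefore gives the inequality of Lemma~\ref{lem:nik}, with a constant $C(D,c)$ in place of $32k^2$, whenever $cn\le m\le n$ and $n$ is large in terms of $D$ and $c$.

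Use this first with $m=n$. It gives Lemma~\ref{lem:influence}(ii) with a cutoff $t_0=c'n$, where $c'=c'(D)>0$. Then use it with $c=c'$. It gives the influence bound of Lemma~\ref{lem:influence}(i), with a constant depending on $D$, for all lengths $m>t_0$. These are the only cases used in the proofs of Theorems~\ref{thm:depth}(ii) and~\ref{thm:moments}, so both proofs apply with the new constants. \qed

\end{document}
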